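# Provable Robust PCA with Quadratically Many Structured Outliers via Joint Innovation Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rahmani and Li proved that leverage scores recover an $r$-dimensional subspace of $\mathbb R^M$ from uniformly distributed inliers and outliers. For $r$ proportional to $M$, their theorem allows a constant number of outliers per inlier. We compute all directions of innovation jointly, in one semidefinite program, and prove exact recovery with order $M$ outliers per inlier. In particular, $O(M)$ inliers can be found among $M^2$ outliers. Neither population has to be uniform: the inliers may be any points in general position in the subspace, and the outliers may be adversarial points with random perturbations of any fixed relative size. A tensor version tolerates order $M^k$ outliers per inlier for every fixed $k$, given polynomially many points. At proportional rank, earlier polynomial-time guarantees for such outliers require a constant fraction of inliers.

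## I. Introduction

Principal Component Analysis (PCA) fits a subspace by least squares, so columns that do not follow the subspace can ruin the fit. We consider corruption of whole columns rather than scattered entries. The data matrix is
$$D=[B\ \ A]\,T\in\mathbb R^{M\times n},$$
where $T$ is an unknown permutation. The $n_i$ inliers in $A$ span an $r$-dimensional subspace $\mathcal U$, with $1\le r<M$, and $B$ holds $n_o$ outliers. The goal is to compute $\mathcal U$.

Asymmetric Normalized Coherence Pursuit (ANCP) [1] builds its estimate from the columns of smallest leverage. The main theorem of Rahmani and Li [1, Theorem 3] assumes that inliers and outliers are uniform on the unit spheres of $\mathcal U$ and $\mathbb R^M$. It gives exact recovery with probability $1-3\delta$ under a condition that implies
$$\frac{n_i}{r}>(\psi-1)\frac{n_o}{M}+\max\left(\frac83\log\frac{2M}{\delta},\ 4\sqrt{\frac{n_o}{M}\log\frac{2M}{\delta}}\right).\tag{1}$$
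Here $1/\psi$ is the least squared distance from an outlier to $\mathcal U$. We weaken both this condition and the distributional assumptions.

### A. Summary of Contributions

- For $r/M$ bounded away from one, $n_i\gtrsim r(1+n_o/M^2)$ suffices in the model of [1]. This removes a factor $r$ from the first term of (1), together with the square-root term and all logarithms.
- The same theorem covers outliers obtained by perturbing arbitrary points. For perturbations of fixed relative size, $n_i\gtrsim r+n_o/M$ suffices. We show that ANCP cannot satisfy such a guarantee.
- Approximate classification survives adversarial inlier noise of constant size.
- A higher-order program reaches every inverse-polynomial inlier fraction in polynomial time, even at proportional rank.

These gains have a computational price. The method runs in polynomial time, but it is not closed-form.

### B. Notation

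The columns $d_j$ have unit norm. The index sets of inliers and outliers are $\mathcal I$ and $\mathcal O$, and $P$ is the orthogonal projector onto $\mathcal U^\perp$. Put
$$\gamma=1-r/M,\qquad s=\min(r,M-r),$$
so that $r\gamma\le s\le2r\gamma$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\langle X,Y\rangle=\operatorname{tr}(X^TY)$, and $\|\Lambda\|_{(s)}$ for the sum of the $s$ largest eigenvalues of $\Lambda\succeq0$. Unless parameters are declared fixed, $c,C$ are absolute constants and $C_k$ depends only on $k$.

The inliers enter the recovery guarantees only through
$$n_*=\min_{\mathcal V\subsetneq\mathcal U}\#\{j\in\mathcal I:d_j\notin\mathcal V\},$$
where $\mathcal V$ ranges over proper subspaces. For inliers in general position in $\mathcal U$, $n_*=n_i-r+1$. The error of a candidate inlier set $\mathcal K$ is
$$\operatorname{err}(\mathcal K)=|\mathcal I\setminus\mathcal K|+\frac r{M-r}|\mathcal O\cap\mathcal K|.$$

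## II. Related Work

For data in general position, the algorithm of Hardt and Moitra [4] and Tyler's M-estimator [5] succeed when $n_i/r>n_o/(M-r)$. Lerman and Zhang [6] treat the case of equality. Below this ratio, worst-case recovery is Small-Set-Expansion hard [4]. List decoding [12] handles arbitrary outliers at a constant inlier fraction, under distributional assumptions on the inliers.

**Isotropic outliers.** Dual Principal Component Pursuit (DPCP) tolerates order $n_i^2/(rM\log^2M)$ uniform outliers [8]. Geodesic gradient descent tolerates any fixed outlier fraction when the sample is large enough [9]. For $r\lesssim M/\log n$, a largest-inner-product test tolerates very many uniform outliers [10], and we claim no improvement on that test there. Subspaces of constant dimension are studied in [11].

**Perturbed outliers.** The closest work is that of Bhaskara, Chen, Perreault and Vijayaraghavan [7]. They lift randomly perturbed adversarial points to tensors of order $k$ and succeed above the inlier fraction $\binom{r+k-1}{k}/\binom{M+k-1}{k}$. At proportional rank, this fraction is a constant for each fixed $k$. Their result allows perturbations of any inverse-polynomial size, whereas our gains need relative size well above $M^{-1/2}$. Their result can also need fewer inliers when $r\ll M$.

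The table compares the guarantees for fixed $r/M\in(0,1)$, fixed perturbation size, and inliers in general position.

| Guarantee | Outlier model | Order of tolerated $n_o$ |
|---|---|---|
| ANCP [1] | uniform | $n_i$ |
| DPCP [8] | uniform | $n_i^2/(M\log M)^2$ |
| [4]–[6] | general position | $n_i$ |
| Lifting of fixed order [7] | perturbed | $n_i$ |
| Theorem 3 | perturbed | $Mn_i$, once $n_i\gtrsim M$ |
| Theorem 6 | perturbed | $M^kn_i$, once $n_i\gtrsim M^k\log M$ |

**Borrowed ideas.** Directions of innovation come from [2], [3], and their link to leverage comes from [1]. Our last step adapts the dependent-subset idea of [4]. Selecting weights under a spectral constraint is standard in robust mean estimation [13]. Our constraint has the form of one side of the noncommutative little Grothendieck inequality [14]. Norm bounds for quadratically many lifted isotropic points appear in ellipsoid fitting [15]. Our certificates rest on Stein's identity and its higher-order forms, which [16] uses for other learning problems.

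## III. Robust PCA with Joint Innovation Search

Innovation Search finds, separately for each $j$, a direction $c_j$ with $c_j^Td_j=1$. We let $w_j=c_j^Td_j$ range over $[0,1]$ and couple the directions through the traceless matrices
$$E_j=c_jd_j^T-\frac{w_j}{M}I.$$
For a variable $\Lambda\succeq0$, we require
$$\sum_{j=1}^n\frac{\langle X,E_j\rangle^2}{w_j}\le\operatorname{tr}(X\Lambda X^T)\quad\text{for all square matrices }X.\tag{2}$$
If $w_j=0$, this means that $E_j=0$ and the term is omitted. Given a noise bound $0\le\sigma\le\gamma/4$, the program is
$$\max_{c_1,\dots,c_n,\ \Lambda\succeq0}\ \sum_jw_j-\frac{4M}{r\gamma^2}\|\Lambda\|_{(s)}\quad\text{subject to (2)},\ \ 0\le w_j\le1,\ \ 2\sigma\|c_j\|\le\gamma w_j.\tag{3}$$

> **Algorithm 1: Joint Innovation Search**
>
> **Input.** $D$, $r$, and $\sigma$, with $\sigma=0$ for noiseless inliers.
>
> **1.** Normalize the columns.
>
> **2.** Find a feasible point of (3) whose objective is within $1$ of the optimum. Set $\mathcal J=\{j:w_j<1/2\}$.
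>
> **3.** Set $\hat{\mathcal U}=\{0\}$. Make the following pass with $\mathcal K=\mathcal J$, and then with $\mathcal K=\{1,\dots,n\}$.
>
> - Arrange the indices $j\in\mathcal K$ with $d_j\notin\hat{\mathcal U}$ on a circle. A *window* is a run of $M$ consecutive indices, or the whole circle if it has at most $M$ indices.
> - If some column has leverage score below one within some window, enlarge $\hat{\mathcal U}$ by one such column and repeat. Otherwise end the pass.
>
> **Output.** $\hat{\mathcal U}$.

### A. Explaining the Joint Program

For a noiseless inlier, $\langle P,E_j\rangle=-\gamma w_j$ however $c_j$ is chosen. The inlier matrices therefore share a component, which makes their weights expensive. Lemma 1 turns this into an error bound.

**Lemma 1.** *Suppose $\|Pd_j\|\le\sigma$ for all $j\in\mathcal I$. Every feasible point of (3), with objective value $\Phi$ and $\mathcal J=\{j:w_j<1/2\}$, satisfies*
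$$\operatorname{err}(\mathcal J)\le\frac{2r}{M-r}(n_o-\Phi).\tag{4}$$

Leverage scores then convert approximate classification into exact recovery.

**Lemma 2.** *Suppose the inliers lie in $\mathcal U$ and no outlier lies in the span of $M-1$ or fewer other columns. Then $\hat{\mathcal U}\subseteq\mathcal U$ throughout Step 3. If $n_*>r+\operatorname{err}(\mathcal K)$, the pass on $\mathcal K$ ends with $\hat{\mathcal U}=\mathcal U$.*

### B. Higher-Order Joint Innovation Search

Fix $k\ge1$. Let $S$ be the orthogonal projector onto the symmetric tensors in $(\mathbb R^M)^{\otimes k}$. Put $\Pi_j=I-d_jd_j^T$ and $\beta=\binom{M-r+k-1}{k}$. The variables are now $w_j\in[0,1]$ and $M^k\times M^k$ matrices $E_j$ and $\Lambda\succeq0$. The order-$k$ algorithm replaces (3) by
$$\max\ \sum_jw_j-\frac{M}{r\beta^2}\operatorname{tr}\Lambda\quad\text{subject to (2)},\ \ (E_j-w_jS)\Pi_j^{\otimes k}=0.\tag{5}$$

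Both (3) and (5) are semidefinite programs. If $\mathcal E$ has columns $\operatorname{vec}E_j$, a Schur complement turns (2) into
$$\begin{pmatrix}\Lambda\otimes I&\mathcal E\\ \mathcal E^T&\operatorname{diag}(w)\end{pmatrix}\succeq0.$$
Since zero is feasible, a polynomial bound on $\|\Lambda\|$ can be imposed without changing the optimum. By (2), it bounds all other variables. Taking $c_j=d_j/2$ in (3), or $(w_j,E_j)=(1/2,S/2)$ in (5), with $\Lambda$ a polynomially large multiple of $I$, satisfies all inequalities with inverse-polynomial slack. The ellipsoid method thus performs Step 2 in polynomial time for fixed $k$. Step 3 enlarges $\hat{\mathcal U}$ at most $M$ times. Running times count exact real arithmetic.

## IV. Theoretical Studies

We first treat outliers with arbitrary centers, then clustered outliers, noisy inliers, and the higher-order program.

**Proof Strategy.** By Lemmas 1 and 2, it is enough to exhibit one feasible point whose objective is close to $n_o$. For an outlier proportional to $q_j+f_j$, we take $c_j$ along the random perturbation $f_j$. The identity
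$$\mathbb E[f_j(q_j+f_j)^T]=I/M$$
holds for every center $q_j$. It makes the outlier matrices essentially centered, whatever structure the centers have. The algorithm never observes $f_j$. Only the existence of this feasible point is used.

### A. Outliers with Arbitrary Centers

**Assumption 1.** *The subspace $\mathcal U$, the inliers, and centers $q_j$ with $\|q_j\|\le R$ are arbitrary and fixed. For $j\in\mathcal O$, $d_j=(q_j+f_j)/\|q_j+f_j\|$, where the $f_j$ are independent and uniform on $\mathbb S^{M-1}$.*

The centers may form any number of clusters, lie in $\mathcal U$, or fill decoy subspaces with far more than $n_i$ points each. Random inliers and centers independent of the $f_j$ are covered by conditioning. Define
$$\kappa=1+R^2,\qquad \Delta=\frac1{\gamma^2}\left(\kappa r+\frac{r\,n_o}{M^2}+\frac{R^2n_o}{M-r}\right).$$

**Theorem 3.** *Under Assumption 1, if*
$$n_*>r+\min\left\{C\Delta,\ \frac{r\,n_o}{M-r}\right\},\tag{6}$$
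*then Algorithm 1 with $\sigma=0$ returns $\mathcal U$ with probability at least $1-e^{-M}$.*

For fixed $R$ and $\gamma$, condition (6) holds once $n_*\gtrsim r+n_o/M$. Thus $O(M)$ inliers suffice against $M^2$ outliers. At least $r$ inliers are needed to span $\mathcal U$, so this count has optimal order at proportional rank. The algorithm needs no knowledge of $R$, $n_i$, or $n_o$.

The model behind (1) is the case $R=0$, with $n_*=n_i-r+1$. There $\psi-1$ is the maximum of $n_o$ independent ratios $\chi^2_r/\chi^2_{M-r}$. It is at least $cr/(M-r)$ with probability $1-e^{-cn_o}$, so (1) requires
$$n_i\gtrsim r\log M+\frac{r^2n_o}{M(M-r)}+r\sqrt{\frac{n_o\log M}{M}}.$$
For fixed $\gamma$, Theorem 3 requires only $n_i\gtrsim r+rn_o/M^2$. Use the first entry of the minimum in (6) for $r\le M/2$ and the second for $r>M/2$. This shows that (6) is never worse than (1) by more than an absolute factor.

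Clustered inliers need no separate argument. Suppose $\mathcal U$ is a sum of $d$-dimensional subspaces, the $l$-th containing $n_l$ inliers in general position. A proper subspace of $\mathcal U$ fails to contain one of them, so $n_*\ge\min_ln_l-d+1$. Unlike [1, Theorem 8], the resulting guarantee does not depend on the angles between the clusters.

### B. Clustered Outliers

The clustered model of [1] is Assumption 1 with a single center $q$. For $q\perp\mathcal U$ of fixed nonzero length, [1, Theorem 7] requires $n_i\gtrsim rn_o$. For fixed $\gamma$, Theorem 3 requires $n_i\gtrsim r+n_o/M$. A sharper analysis of ANCP could not close this gap.

**Theorem 4.** *In Assumption 1, let every center equal $q$, where $q\perp\mathcal U$ and $\|q\|=3$. If $n_o\ge CM\|A\|^2$, then with probability at least $1-2e^{-M}$, at least half of the outliers have smaller leverage than every inlier. In particular, ANCP does not return $\mathcal U$.*

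Uniform inliers have $\|A\|^2=O(n_i/r)$ with high probability. At proportional rank, ANCP therefore fails at a constant number of outliers per inlier, while Algorithm 1 tolerates order $M$.

### C. Noisy Inliers

**Theorem 5.** *Let the outliers follow Assumption 1, and suppose the inliers satisfy only*
$$\|Pd_j\|\le\sigma\le\frac{\gamma}{4(1+R)}.$$
*With probability at least $1-e^{-M}$, Step 2 produces a set with $\operatorname{err}(\mathcal J)\le C\Delta$. The inliers and their noise may be chosen after the outliers are seen.*

The noise condition in [1, Theorem 6] requires a level of $O(1/r)$ and gives exact separation. Theorem 5 allows a constant level and gives approximate separation. For fixed $R$ and $r/M$, only $O(M+n_o/M)$ columns are misclassified.

### D. Inverse-Polynomial Inlier Fractions

We now use Gaussian perturbations, as in [7].

**Assumption 2.** *The data follow Assumption 1, except that $f_j\sim N(0,I/M)$.*

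The two assumptions coincide when $R=0$. Conditioning on the lengths $\|f_j\|$ also extends Theorem 3 to Assumption 2, with $2R$ in place of $R$ and additional failure probability $n_oe^{-cM}$.

**Theorem 6.** *Let $k\ge1$ and $0<\delta<1$. Under Assumption 2, if*
$$n_*\ge\frac{C_k\,\kappa^k}{\gamma^{2k+1}}\left(M^k\log\frac M\delta+\frac{n_o}{M^k}\right),\tag{7}$$
*then the order-$k$ algorithm returns $\mathcal U$ with probability at least $1-\delta$.*

Fix $\gamma$, take $\delta=1/M$, and let the inliers be in general position.

- For fixed $R$ and $k$, $O(M^k\log M)$ inliers suffice against $M^{2k}$ outliers.
- For fixed $R$ and $M\le n_o\le M^{O(1)}$, choose $k$ with $M^{2k-1}\le n_o\le M^{2k+1}$. Then $O(\sqrt{Mn_o}\log M)$ inliers suffice.
- If $R\le M^{1/2-\epsilon}$ with fixed $0<\epsilon\le1/2$, the coefficient of $n_o$ in (7) is $O(M^{-2\epsilon k})$. Every inverse-polynomial inlier fraction is then tractable, given polynomially many points.

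## V. Conclusion

At proportional rank, coupling the directions of innovation multiplies the tolerated number of outliers by order $M$, and by order $M^k$ with tensors. The gain holds for arbitrary outlier structure under a random perturbation of fixed relative size. It does not cover outliers lying exactly in a second subspace, which [1] also studies. We do not know whether a closed-form method can match Theorem 3, or whether the polynomial dependence on $R$ can be removed. The constants are not optimized, and no numerical experiments are reported.

## References

[1] M. Rahmani and P. Li, "Closed-form, provable, and robust PCA via leverage statistics and innovation search," arXiv:2106.12190, 2021.

[2] M. Rahmani and G. Atia, "Innovation pursuit: A new approach to subspace clustering," *IEEE Trans. Signal Process.*, 2017.

[3] M. Rahmani and P. Li, "Outlier detection and robust PCA using a convex measure of innovation," *NeurIPS*, 2019.

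[4] M. Hardt and A. Moitra, "Algorithms and hardness for robust subspace recovery," *COLT*, 2013.

[5] T. Zhang, "Robust subspace recovery by Tyler's M-estimator," *Inf. Inference*, 2016.

[6] G. Lerman and T. Zhang, "The sharp phase transition of Tyler's M-estimator for robust subspace recovery," arXiv:2606.06782, 2026.

[7] A. Bhaskara, A. Chen, A. Perreault, and A. Vijayaraghavan, "Smoothed analysis in unsupervised learning via decoupling," *FOCS*, 2019.

[8] Z. Zhu, Y. Wang, D. Robinson, D. Naiman, R. Vidal, and M. Tsakiris, "Dual principal component pursuit: Probability analysis and efficient algorithms," arXiv:1812.09924, 2018.

[9] T. Maunu, T. Zhang, and G. Lerman, "A well-tempered landscape for non-convex robust subspace recovery," *JMLR*, 2019.

[10] R. Heckel and H. Bölcskei, "Robust subspace clustering via thresholding," *IEEE Trans. Inf. Theory*, 2015.

[11] H. Jia and A. Vijayaraghavan, "Low-degree method fails to predict robust subspace recovery," arXiv:2603.02594, 2026.

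[12] P. Raghavendra and M. Yau, "List decodable subspace recovery," *COLT*, 2020.

[13] Y. Cheng, I. Diakonikolas, and R. Ge, "High-dimensional robust mean estimation in nearly-linear time," *SODA*, 2019.

[14] G. Pisier, "Grothendieck's theorem, past and present," *Bull. Amer. Math. Soc.*, 2012.

[15] A. Bandeira, A. Maillard, S. Mendelson, and E. Paquette, "Fitting an ellipsoid to a quadratic number of random points," arXiv preprint, 2023.

[16] M. Janzamin, H. Sedghi, and A. Anandkumar, "Score function features for discriminative learning: Matrix and tensor framework," arXiv preprint, 2014.

[17] A. Bandeira, M. Boedihardjo, and R. van Handel, "Matrix concentration inequalities and free probability," *Invent. Math.*, 2023.

[18] M. Ledoux, *The Concentration of Measure Phenomenon*, AMS, 2001.

[19] J. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, 2012.

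[20] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

## VI. Proofs

The arguments use four published tools.

**Lemma 7** ([17, Corollary 2.2, Lemma 2.5, Remark 2.6]). *Let $G$ be a centered $m_1\times m_2$ matrix with jointly Gaussian entries. Let $v^2$ be the spectral norm of the covariance matrix of those entries. Then*
$$\mathbb E\|G\|\le C\left(\|\mathbb EGG^T\|^{1/2}+\|\mathbb EG^TG\|^{1/2}+v\log^{3/2}(m_1+m_2)\right).$$

**Lemma 8** (concentration on products of spheres, [18, Chapter 5]). *Let $\Psi$ be a function of independent uniform points of $\mathbb S^{M-1}$, $M\ge2$, that is $L$-Lipschitz for the metric $(\sum_j\|f_j-f_j'\|^2)^{1/2}$. Then $\mathbb P[\Psi>\mathbb E\Psi+t]\le e^{-cMt^2/L^2}$ for $t>0$.*

**Lemma 9** (a form of the matrix Chernoff bound, [19, Theorem 1.1]). *Let $Y_j$ be independent $m\times m$ matrices with $0\preceq Y_j\preceq LI$ and $\|\sum_j\mathbb EY_j\|\le\mu$. Then $\mathbb P[\|\sum_jY_j\|\ge2\mu+Lt]\le me^{-t}$ for $t>0$.*

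**Lemma 10** (standard, see [18], [20]). *If $V$ has $m$ independent columns $v_j\sim N(0,I/M)$, then*
$$\mathbb E\|V\|\le1+\sqrt{m/M},\qquad \mathbb E\max_j\|v_j\|\le1+\sqrt{2\log(m)/M},\qquad \mathbb P[\|v_1\|>2]\le e^{-M/2}.$$
*If $F$ has $m$ independent columns uniform on $\mathbb S^{M-1}$, then $\|F\|\le\sqrt{m/M}+C$ with probability at least $1-2e^{-M}$.*

### A. Proof of Lemma 1

For an inlier, $|c_j^TPd_j|\le\sigma\|c_j\|\le\gamma w_j/2$. Hence
$$|\langle P,E_j\rangle|=|c_j^TPd_j-\gamma w_j|\ge\gamma w_j/2.$$
Since $E_j$ is traceless, the same bound holds with $I-P$ in place of $P$. In (2), take $X$ to be whichever of these projectors has rank $s$. This gives
$$\frac{\gamma^2}{4}\sum_{j\in\mathcal I}w_j\le\operatorname{tr}(X\Lambda X)\le\|\Lambda\|_{(s)}.$$
The penalty in (3) is therefore at least $(M/r)\sum_{\mathcal I}w_j$, so
$$n_o-\Phi\ge\sum_{j\in\mathcal O}(1-w_j)+\frac{M-r}{r}\sum_{j\in\mathcal I}w_j\ge\frac{M-r}{2r}\operatorname{err}(\mathcal J).\tag{8}$$
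The last step uses $1-w_j>1/2$ on $\mathcal J$ and $w_j\ge1/2$ off $\mathcal J$. ∎

### B. Proof of Lemma 2

The leverage of column $j$ is the squared norm of the projection of $e_j$ onto the row space. It equals one exactly when that column lies outside the span of the others. A window has at most $M$ columns, so every outlier in it has leverage one. Only inliers are added to $\hat{\mathcal U}$.

When a pass ends, each window is linearly independent and contains at most $r$ inliers. Let the final circle hold $N_i$ inliers and $N_o$ outliers. If $N_i+N_o\le M$, then $N_i\le r$. Otherwise there are $N_i+N_o$ windows and each inlier belongs to $M$ of them. Thus $MN_i\le r(N_i+N_o)$, that is, $N_i\le rN_o/(M-r)$.

In either case, the number of inliers outside $\hat{\mathcal U}$ is at most $|\mathcal I\setminus\mathcal K|+N_i\le r+\operatorname{err}(\mathcal K)$. If this is less than $n_*$, then $\hat{\mathcal U}$ cannot be a proper subspace of $\mathcal U$. ∎

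### C. A Uniform Bound for the Outliers

Put $y_j=q_j+f_j$ and $\tau=1+n_o/M^2$. Let $Q$ have columns $q_j$, and set
$$\Gamma=\kappa\tau I+QQ^T/M.$$

**Lemma 11.** *Under Assumption 1, there is an absolute constant $C_0\ge1$ such that, with probability at least $1-e^{-M}$,*
$$\sum_{j\in\mathcal O}\langle X,f_jy_j^T-I/M\rangle^2\le C_0\operatorname{tr}(X\Gamma X^T)\quad\text{for all }X.\tag{9}$$

*Proof.* For matrices $Y_j$ indexed by $\mathcal O$, let
$$\nu[Y_j]=\sup_{\|X\|_F\le1}\Big(\sum_j\langle X,Y_j\rangle^2\Big)^{1/2}.$$
This is the spectral norm of the matrix with columns $\operatorname{vec}Y_j$. Define
$$\Psi=\nu\big[(f_jy_j^T-I/M)\Gamma^{-1/2}\big].$$
Testing against $X\Gamma^{1/2}$ shows that (9) holds with $\Psi^2$ in place of $C_0$. It remains to bound $\Psi$.

*Step 1: a Gaussian estimate.* Let $g_j\sim N(0,I/M)$ be independent, and let $Z$ have fixed columns $z_j\in\mathbb R^M$. The $M^2\times n_o$ matrix $G$ with columns $z_j\otimes g_j$ satisfies
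$$\mathbb EGG^T=ZZ^T\otimes I/M,\qquad \mathbb EG^TG=\operatorname{diag}(\|z_j\|^2).$$
The covariance of its entries is block diagonal with blocks $z_jz_j^T\otimes I/M$, so $v=\max_j\|z_j\|/\sqrt M$. Also $\log^{3/2}(M^2+n_o)\le C(M^2\tau)^{1/4}$. Lemma 7 gives
$$\mathbb E\,\nu[g_jz_j^T]\le C\Big(\|Z\|/\sqrt M+\tau^{1/4}\max_j\|z_j\|\Big).\tag{10}$$

*Step 2: the linear part.* Write $g_j=\rho_jf_j$, with radii independent of the directions. Then $\mathbb E\rho_j\ge\sqrt{2/\pi}$ and $\mathbb E\rho_j^2=1$. For $z_j=\Gamma^{-1/2}q_j$, we have $\|Z\|\le\sqrt M$ and $\|z_j\|\le\tau^{-1/2}$. Jensen's inequality over the radii and (10) yield
$$\mathbb E\,\nu[f_jq_j^T\Gamma^{-1/2}]\le\sqrt{\pi/2}\ \mathbb E\,\nu[g_jz_j^T]\le C.$$

*Step 3: the quadratic part.* Let $g_j'$ be independent copies of $g_j$. The vectors $u_j=(g_j+g_j')/\sqrt2$ and $v_j=(g_j-g_j')/\sqrt2$ are independent with law $N(0,I/M)$, and
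$$g_jg_j^T-g_j'g_j'^T=u_jv_j^T+v_ju_j^T.$$
Apply Jensen's inequality over the radii, and then over the $g_j'$:
$$\mathbb E\,\nu[f_jf_j^T-I/M]\le\mathbb E\,\nu[g_jg_j^T-I/M]\le2\,\mathbb E\,\nu[u_jv_j^T].$$
Lemma 10 gives $\mathbb E\|V\|/\sqrt M\le2\sqrt\tau$. Since $\log n_o\le2M\sqrt\tau$, it also gives $\mathbb E\max_j\|v_j\|\le3\tau^{1/4}$. Applying (10) conditionally on $V$ shows that $\mathbb E\,\nu[u_jv_j^T]\le C\sqrt\tau$. As $\|\Gamma^{-1/2}\|\le\tau^{-1/2}$, Steps 2 and 3 give $\mathbb E\Psi\le C$.

*Step 4: concentration.* For unit vectors $f,f'$ and $\|q\|\le R$,
$$\|f(q+f)^T-f'(q+f')^T\|_F\le(R+2)\|f-f'\|.$$
Moreover, $(R+2)\|\Gamma^{-1/2}\|\le(R+2)/\sqrt\kappa\le3$ and $\nu[Y_j]^2\le\sum_j\|Y_j\|_F^2$. Hence $\Psi$ is $3$-Lipschitz. Lemma 8 with a sufficiently large constant $t$ completes the proof. ∎

### D. Proofs of Theorems 3 and 5

Work on the event (9), which depends only on the outliers. Put $\Lambda_0=C_0\Gamma$ and $\Theta=\|\Lambda_0\|_{(s)}$. Then
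$$1\le\Theta\le C_0\Big(s\kappa\tau+\frac{R^2n_o}{M}\Big),\qquad \operatorname{tr}\Lambda_0\le\frac{M\Theta}{s}.$$
Let $t_j=f_j^Ty_j$, and call an outlier *good* if $t_j\ge1/2$. Taking $X=I$ in (9) gives $\sum_j(t_j-1)^2\le\operatorname{tr}\Lambda_0$. At most $4M\Theta/s$ outliers are therefore not good.

Set $c_j=\|y_j\|f_j/t_j$ for good outliers, and $c_j=0$ for all other columns. A good outlier has
$$w_j=1,\qquad \|c_j\|\le2(1+R),\qquad E_j=f_jy_j^T/t_j-I/M.$$
The constraint $2\sigma\|c_j\|\le\gamma w_j$ holds because $\sigma\le\gamma/(4(1+R))$.

To verify (2), let $X_0=X-(\operatorname{tr}X/M)I$. Both $X_0$ and $E_j$ are traceless, so for good $j$,
$$\langle X,E_j\rangle=\langle X_0,E_j\rangle=t_j^{-1}\langle X_0,f_jy_j^T-I/M\rangle.$$
By (9) and $(\operatorname{tr}X)^2\le M\|X\|_F^2$,
$$\sum_{j\text{ good}}\langle X,E_j\rangle^2\le4\operatorname{tr}(X_0\Lambda_0X_0^T)\le8\operatorname{tr}(X\Lambda_0X^T)+\frac{8\operatorname{tr}\Lambda_0}{M}\|X\|_F^2.$$
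Thus $\Lambda=8\Lambda_0+8(\operatorname{tr}\Lambda_0/M)I$ is feasible, and $\|\Lambda\|_{(s)}\le16\Theta$.

Since $s\ge r\gamma$, the objective value $\Phi$ found in Step 2 satisfies
$$n_o-\Phi\le1+\frac{4M\Theta}{s}+\frac{64M\Theta}{r\gamma^2}\le\frac{69M\Theta}{r\gamma^2}.$$
Lemma 1 and $s\le2r\gamma$ now give
$$\operatorname{err}(\mathcal J)\le\frac{138\,\Theta}{\gamma^3}\le\frac{138\,C_0}{\gamma^2}\Big(2r\kappa\tau+\frac{R^2n_o}{M-r}\Big)\le414\,C_0\Delta,$$
where the last step uses $r/M^2\le1/(M-r)$. This proves Theorem 5.

For Theorem 3, condition on all columns except one outlier $d_j$. The vector $q_j+f_j$ lies in a given proper subspace with probability zero. The hypothesis of Lemma 2 therefore holds almost surely. The first pass has error at most $C\Delta$, and the second has error $rn_o/(M-r)$. By (6), one of them reaches $\mathcal U$. ∎

### E. Proof of Theorem 4

The leverage scores $h_j$ of $D$ sum to at most $M$. Hence at least half of the outliers have $h_j\le2M/n_o$.

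By [1, Lemma 1], $1/h_j=\min\{\|D^Tc\|^2:c^Td_j=1\}$. For an inlier, take $c=d_j$. Since $d_j\perp q$ and $\|q+f_l\|\ge2$,
$$1/h_j\le\|A\|^2+\|F\|^2/4,$$
where $F$ has columns $f_l$. Because $\|A\|\ge1$, we have $n_o\ge CM$. For large $C$, Lemma 10 gives $\|F\|^2\le3n_o/(2M)$ with the stated probability. Taking also $C>8$ yields $1/h_j<n_o/(2M)$ for every inlier.

The first column selected by ANCP is therefore an outlier, which almost surely lies outside $\mathcal U$. ∎

### F. Proof of Theorem 6

*Step 1: the error bound.* For an inlier, $\Pi_jP=P$. Every feasible point of (5) therefore has
$$\langle P^{\otimes k},E_j\rangle=\operatorname{tr}(E_j\Pi_j^{\otimes k}P^{\otimes k})=w_j\operatorname{tr}(SP^{\otimes k})=w_j\beta,$$
since $SP^{\otimes k}$ projects onto the symmetric tensors over $\mathcal U^\perp$. Taking $X=P^{\otimes k}$ in (2) gives $\beta^2\sum_{\mathcal I}w_j\le\operatorname{tr}\Lambda$. The penalty is again at least $(M/r)\sum_{\mathcal I}w_j$, so (8) and (4) hold for (5).

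*Step 2: a certificate for one outlier.* Let $g=\sqrt Mf_j\sim N(0,I)$, and now put $y=\sqrt Mq_j+g$. Define the operators $\mathcal D_a=g_a-\partial/\partial g_a$. Gaussian integration by parts gives
$$\mathbb E[p\,\mathcal D_ap']=\mathbb E[p'\,\partial_ap]\tag{11}$$
for polynomials $p,p'$ in $g$. For $a,b\in\{1,\dots,M\}^k$, set
$$H_j(a,b)=\frac{(-1)^k}{k!}\,\mathcal D_{a_1}\cdots\mathcal D_{a_k}(y_{b_1}\cdots y_{b_k}).$$
Expand by the product rule. Each operator $\mathcal D_{a_l}$ does one of three things:

- It creates a factor $g_{a_l}$.
- It replaces a factor $y_{b_m}$ by $-\mathbf 1[a_l=b_m]$.
- It replaces an earlier factor $g_{a_m}$ by $-\mathbf 1[a_l=a_m]$.

There are at most $(2k)^k$ terms. In each term, each of the $2k$ indices occurs exactly once.

If no factor $y$ remains, every operator has removed one such factor. These terms contribute
$$\frac1{k!}\sum_{\pi}\prod_l\mathbf 1[a_l=b_{\pi(l)}]=S(a,b),$$
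where $\pi$ ranges over permutations. Every other term has a factor $y$ in a column index. Since $\Pi_jy=0$,
$$(H_j-S)\Pi_j^{\otimes k}=0.\tag{12}$$
The Frobenius norm of a term is a product of $\|g\|$ for each unpaired row index, $\|y\|$ for each unpaired column index, and $\sqrt M$ for each pair. When $\|g\|\le2\sqrt M$, this product is at most $(2(R+2)M)^k$. On that event,
$$\|H_j\|_F^2\le L:=C_k\kappa^kM^{2k}.\tag{13}$$

*Step 3: its second moment.* Fix $X$, and put $p=\langle X,H_j\rangle$ and $u=Xy^{\otimes k}$. By (11),
$$\mathbb Ep^2=\frac{(-1)^k}{k!}\,\mathbb E\langle\nabla^kp,u\rangle.$$
The Hermite expansion shows that $\mathbb E\|\nabla p'\|^2\le m\,\mathbb E p'^2$ for every polynomial $p'$ of degree at most $m$. Since $\deg p\le2k$, iteration gives $\mathbb E\|\nabla^kp\|^2\le(2k)^k\mathbb Ep^2$. By Cauchy–Schwarz,
$$\mathbb E\langle X,H_j\rangle^2\le(2k)^k\operatorname{tr}(X\Gamma_jX^T),\qquad \Gamma_j=\mathbb E\big[y^{\otimes k}(y^{\otimes k})^T\big].\tag{14}$$
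Here $\operatorname{tr}\Gamma_j=\mathbb E\|y\|^{2k}\le C_k\kappa^kM^k$.

*Step 4: a feasible point.* For outliers, set $w_j=\mathbf 1[\|f_j\|\le2]$ and $E_j=w_jH_j$. Set both to zero for inliers. The equality constraints of (5) hold by (12). Define
$$\ell=\log(2M^{2k}/\delta),\qquad \Lambda_0=(2k)^k\sum_{j\in\mathcal O}\Gamma_j+L\ell I,\qquad z_j=\operatorname{vec}(E_j\Lambda_0^{-1/2}).$$
The matrix $\Lambda_0$ is deterministic, so the $z_j$ are independent. By (13), $\|z_j\|^2\le1/\ell$. By (14), $\sum_j\mathbb Ez_jz_j^T\preceq I$.

Lemma 9 with $t=\ell$ gives $\sum_jz_jz_j^T\preceq3I$ with probability at least $1-\delta/2$. On this event, (2) holds with $\Lambda=3\Lambda_0$, and
$$\operatorname{tr}\Lambda\le C_k\kappa^k(n_oM^k+M^{3k}\ell).$$
By Lemma 10 and the scalar case of Lemma 9, the number of outliers with $w_j=0$ is at most $2n_oe^{-M/2}+\ell$, also with probability at least $1-\delta/2$.

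*Step 5: recovery.* On both events, (4) gives
$$\operatorname{err}(\mathcal J)\le\frac{2r}{M-r}\big(1+2n_oe^{-M/2}+\ell\big)+\frac{2\operatorname{tr}\Lambda}{\gamma\beta^2}.$$
Using $r/(M-r)\le1/\gamma$, $e^{-M/2}\le C_kM^{-k}$, and $\beta\ge(\gamma M)^k/k!$, we obtain
$$r+\operatorname{err}(\mathcal J)\le\frac{C_k\kappa^k}{\gamma^{2k+1}}\Big(M^k\log\frac M\delta+\frac{n_o}{M^k}\Big).$$
The hypothesis of Lemma 2 again holds almost surely. With a larger constant in (7), that lemma yields $\hat{\mathcal U}=\mathcal U$. ∎
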